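\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage{amsmath,amssymb,algorithm}
\let\proof\relax
\let\endproof\relax
\usepackage{amsthm}

\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{problem}{Problem}

\title{\LARGE \bf How Many Communication Rounds Does It Take to Learn a Stabilizing Controller for a Generic Multi-Agent System?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how many rounds of communication a network of coupled linear agents needs to learn a distributed stabilizing controller from local data, with no initial stabilizing gain and no parameter bounds. The graph and the zero pattern (with free diagonal) are known, the data are exact and locally exciting, the controller may be dynamic, and success is required for almost every plant. Two results are obtained. The first gives the minimum number of rounds exactly, on every connected graph, by a combinatorial count. For $N$ agents of bounded dimension, each with an input and an unconstrained input matrix, this number is $O(\log N)$, and it is $O(1)$ on planar graphs of bounded degree. For maximum degree $\Delta\ge3$, equal dimensions and unconstrained blocks, its worst case jumps from $O(1)$ to $\Theta(\log N)$ when the ratio of inputs to states falls to $(\Delta-2)/(\Delta-1)$. The second result concerns structurally controllable networks of bounded degree and dimension, where a related count $\rho$ decides scalability. If $\rho$ is bounded, a constant-round algorithm yields local controllers of bounded order, and on randomly perturbed plants each agent's overshoot is bounded in probability independently of $N$. Conversely, on a box of plants of fixed width, every controller has overshoot at least $2^\rho$.
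\end{abstract}

\section{Introduction}

Learning-based control replaces a plant model by measured trajectories. Its first task is stabilization, because most methods that improve a policy must start from a stabilizing one. For a single decision maker this task can be solved by semidefinite programming \cite{DePersis} or by gradually removing a discount factor \cite{Perdomo}. For multi-agent systems, Jing, Bai, George, Chakrabortty and Sharma \cite{Jing} use the damping idea of \cite{Feng} to learn a centralized gain, and convert it into a distributed gain when a structured Lyapunov inequality is feasible. Both steps process the data of the whole network, and \cite{Jing} leaves distributed learning as an open problem.

Existing distributed methods follow two main routes. On the first, the agents solve a global problem by iterative exchanges \cite{Celi,Malladi}. In \cite{Malladi}, for example, every agent converges to the full Riccati solution. On the second, the design is local, and its feasibility is a hypothesis. The online algorithm of \cite{Yu} tolerates adversarial disturbances, but assumes that every plant in a known compact set is localizable in the sense of system level synthesis (SLS) \cite{SLS}. Controllability of a given plant under such locality constraints is studied in \cite{Conger}. The bounds of \cite{Shin} on truncated optimal gains are independent of the network size provided that the stabilizability constants are. Closest to our question is design with limited model information \cite{Langbort,Farokhi}. That work bounds the loss of performance, mainly for fully actuated agents, which can be stabilized without exchanging any model information.

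In this paper we ask how much communication is necessary and sufficient when the agents may be underactuated and the plant is only assumed to be generic. Theorem \ref{th:rounds} shows that the minimum number of rounds equals a combinatorial parameter $\sigma$. Theorems \ref{th:scale} and \ref{th:amp} show that a second parameter $\rho$ decides whether size-independent performance is possible. In particular, for bounded degree and dimension, continuous-time forms of the hypotheses in \cite{SLS} and \cite{Shin} are respectively generic and dense under the same condition, namely bounded $\rho$. This is a size-independent counterpart of Lin's structural controllability theorem \cite{Lin}. To our knowledge, neither characterization was known.

Two ideas are used. First, the damping that is fictitious in \cite{Feng,Jing} can be physically applied by a nearest-neighbor controller, with a damping parameter chosen locally by each agent. Second, this construction is possible exactly when every way of losing controllability is visible to at least one agent. Unlike the gain in \cite{Jing}, our controllers are dynamic, and each agent identifies its own equation. The lower bounds also cover static gains and methods that avoid identification.

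The paper is organized as follows. Section \ref{sec:rounds} gives the exact number of rounds. Section \ref{sec:scale} treats scalability. Section \ref{sec:ex} evaluates both parameters on standard graphs, and Section \ref{sec:con} concludes. Theorem \ref{th:rounds} is proved in the appendix.

\textbf{Notation}: We write $[n]=\{1,\dots,n\}$, $e_a$ for a unit vector, and $D=d/dt$. Entries and submatrices are denoted by $x[a]$, $H[a,c]$ and $H[R,J]$. The largest absolute entry of a matrix $H$ is $|H|$, and $\dagger$ is the pseudoinverse. The set of agents within distance $r$ of agent $i$ is $\mathcal B_r(i)$. ``Almost every'' (a.e.) and ``null'' refer to Lebesgue measure.

\section{Learning a Stabilizing Controller in the Fewest Rounds}\label{sec:rounds}

Consider $N$ agents on a connected undirected graph $\mathcal G$:
\begin{equation}\label{plant}
\dot x_i=\sum_{j\in\mathcal B_1(i)}A_{ij}x_j+B_iu_i,
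\end{equation}
where $x_i\in\mathbb R^{n_i}$, $u_i\in\mathbb R^{m_i}$, $n_i\ge1$ and $m_i\ge0$. In compact form $\dot x=Ax+Bu$, with $n$ states and $m$ inputs. Let
\[
H=[A,\;B],\quad E=[I_n,\;0],\quad M(s)=H-sE .
\]
Rows are indexed by $a\in[n]$ and columns by $c\in[n+m]$, so a state index names both a row and a column. Each index is owned by an agent, and the distance between two indices is the distance between their owners.

A \emph{pattern} $\mathcal P$ is a set of positions of $H$, called \emph{free}, that is compatible with (\ref{plant}) and contains all diagonal positions $(a,a)$. It is \emph{full} if it contains every position allowed by (\ref{plant}). The plant is an unknown element of the space $\mathcal H$ of real matrices that vanish outside $\mathcal P$.

The data come from one trajectory observed over $Z$ consecutive intervals of length $\delta t$. The $k$th column of $\Xi_i$ is the increment of $x_i$ over the $k$th interval. The $k$th column of $\Theta_i$ stacks the integrals of $x_j$, $j\in\mathcal B_1(i)$, and of $u_i$ over that interval. Agent $i$ holds $\mathcal D_i=(\Xi_i,\Theta_i)$. We take $Z$ at least as large as the number of rows of every $\Theta_i$, and use the following local excitation condition.

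\begin{assumption}\label{as:rank}
Every $\Theta_i$ has full row rank.
\end{assumption}

Since $\Xi_i=H_i\Theta_i$ with $H_i=[(A_{ij})_{j\in\mathcal B_1(i)},B_i]$, agent $i$ can compute $H_i$. We seek a nearest-neighbor controller
\begin{equation}\label{ctrl}
\begin{pmatrix}u_i\\ \dot\xi_i\end{pmatrix}=-\sum_{j\in\mathcal B_1(i)}K_{ij}\begin{pmatrix}x_j\\ \xi_j\end{pmatrix}.
\end{equation}
Static distributed gains are the case without the states $\xi_i$.

As in the standard model of local computation \cite{Linial}, in one round each agent may send everything it knows to its neighbors. Thus an \emph{$r$-round scheme} consists of Borel maps that assign the gains $(K_{ij})_j$ of agent $i$ to the data $(\mathcal D_j)_{j\in\mathcal B_r(i)}$. These maps may depend on $\mathcal G$ and $\mathcal P$. The scheme is \emph{successful} if, for a.e. $H\in\mathcal H$ and every trajectory satisfying Assumption \ref{as:rank}, the closed-loop matrix is Hurwitz. Learning is therefore off-policy.

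\begin{problem}\label{pr:rounds}
Given $\mathcal G$ and $\mathcal P$, find the least $r$ for which a successful $r$-round scheme exists.
\end{problem}

\subsection{Local Witnesses of Controllability}

By the Hautus test, the plant is uncontrollable if and only if $w^\top M(\lambda)=0$ for some complex $\lambda$ and $w\neq0$. We count the equations that this imposes when $w$ has support $\Omega$.

For a nonempty $\Omega\subseteq[n]$, let $\Omega_c=\{a\in\Omega:(a,c)\in\mathcal P\}$, and call column $c$ \emph{active} if $\Omega_c\ne\emptyset$. For a nonempty set $J$ of active columns, let $\Omega_J=\bigcup_{c\in J}\Omega_c$. Let $\kappa(J)$ be the number of connected components of the hypergraph on $\Omega_J$ with edges $\Omega_c$, $c\in J$. Let $\chi(J)=1$ if $J\cap\Omega\ne\emptyset$, and $\chi(J)=0$ otherwise. We call $J$ a \emph{witness} for $\Omega$ if
\begin{equation}\label{witness}
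|J|>|\Omega_J|-\kappa(J)+\chi(J).
\end{equation}
The left side counts equations. The right side counts the unknowns in them: the entries of $w$, less one scale per component, and $\lambda$ if it occurs. Any $J$ with $|J|>|\Omega_J|$ is a witness, which we call \emph{simple}. The \emph{radius} of a witness is the least $r$ such that the owners of $\Omega_J$ lie in one ball $\mathcal B_r(i)$, and such an $i$ is a \emph{center}. Define
\begin{equation}\label{sigma}
\sigma=\max_{\emptyset\ne\Omega\subseteq[n]}\ \min_{J\text{ witness for }\Omega}\ \operatorname{radius}(J),
\end{equation}
with $\min\emptyset=\infty$. Sets without a local witness play the role that stopping sets play in iterative decoding \cite{Di}.

We will use the following consequence of the Kronecker form \cite{Gantmacher}:
\begin{itemize}
\item[(K)] A real pencil with $k$ rows and full row rank at every $\lambda\in\mathbb C$ has a real polynomial right inverse of degree less than $k$.
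\end{itemize}

\subsection{Applying the Damping with a Distributed Controller}

Suppose that $M(s)\Psi(s)=I_n$ for a polynomial matrix $\Psi$. If $(\hat x,u)=\Psi(D)y$, then $A\hat x-D\hat x+Bu=y$, and hence
\begin{equation}\label{virtual}
D(x-\hat x)=A(x-\hat x)+y .
\end{equation}
This system is fully actuated by $y$. Feeding back $x-\hat x$ is in the spirit of the SLS realization \cite{SLS}. The difficulty is that $\Psi$ is improper and that its coefficients need not be known to any single agent.

A \emph{program} starts with the signals $y_a$, each held by the owner of $a$, and executes a finite list of instructions. Each instruction gives one agent a new scalar signal, which is either
\begin{itemize}
\item a sum $\sum_lq_l(D)v_l$, where the agent holds the signals $v_l$ and knows the polynomials $q_l$; or
\item a copy of a signal held by a neighbor.
\end{itemize}
The list and the degree bounds are fixed in advance, and only the coefficients depend on $H$. The \emph{depth} of $y_a$ is zero, the depth of a sum is $\max_l(\operatorname{depth}v_l+\deg q_l)$, and copying adds one. The program \emph{computes} $\Psi$ if the owner of each column $c$ ends up holding $(\Psi(D)y)[c]$.

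Fix a rate $\gamma>0$ and an integer $T$ exceeding all depths. The owner of row $a$ chooses the damping parameter
\begin{equation}\label{alpha}
\alpha_a=2\gamma+4\|A[a,\cdot]\|_1
\end{equation}
and runs the filter
\begin{equation}\label{filter}
\begin{split}
\dot z_{a,k}&=T\alpha_a(z_{a,k-1}-z_{a,k}),\quad k=1,\dots,T,\\
z_{a,0}&=x[a]-\hat x[a]-\bar z_a,\qquad y_a=-\alpha_az_{a,T},
\end{split}
\end{equation}
where $\bar z_a=\frac1T\sum_{k=1}^Tz_{a,k}$. The term $\bar z_a$ compensates the lag, as in Artstein's reduction \cite{Artstein}. Put $z_0=(z_{a,0})_a$, $\bar z=(\bar z_a)_a$ and
\[
V=\max_{a\in[n],\,0\le k\le T}(1+1/T)^{-k}|z_{a,k}| .
\]

\begin{lemma}\label{le:damp}
Suppose that a program computes a right inverse $\Psi$ of $M$. Then there is a controller (\ref{ctrl}), with $K_{ij}$ known to agent $i$, for which all closed-loop eigenvalues have real part at most $-\gamma$. An agent uses $T$ states for each of its rows and at most $T$ states for each copy it sends. If $\xi(0)=0$, then $V(t)\le e^{-\gamma t}\|x(0)\|_\infty$ and
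\begin{equation}\label{xu}
(x,u)=E^\top(z_0+\bar z)+\Psi(D)y .
\end{equation}
\end{lemma}

\begin{proof}
For $k<T$, the derivative $D^ky_a$ is a linear combination of $z_{a,1},\dots,z_{a,T}$, whatever the input $z_{a,0}$. So if a signal $v$ has depth $h$, then $D^kv$ is a linear function of the filter states for $k<T-h$.

We give the holder of $v$ a proxy $\tilde v^k$ for each of these derivatives. It will be a known linear function of the controller states of that agent and its neighbors. For $y_a$ the proxies are exact. For a sum, take the corresponding combination of proxies. For a copy of $v$, the sender keeps the states
\begin{equation}\label{reg}
\dot\zeta_k=-\gamma\zeta_k+\gamma\tilde v^k+\tilde v^{k+1},\quad 0\le k<T-h-1,
\end{equation}
and the receiver uses $\zeta_k$ as its proxy. Let $(\hat x,u)$ be the proxy of $\Psi(D)y$. The resulting controller has the form (\ref{ctrl}).

Let $\varepsilon$ collect all errors $\zeta_k-D^kv$. The error of any proxy is a linear function of components of $\varepsilon$ that have already been created. By (\ref{reg}), $\varepsilon$ therefore obeys an autonomous triangular system with diagonal $-\gamma$. Use $z_0$, the filter states and $\varepsilon$ as closed-loop coordinates. It remains to study the invariant subspace $\varepsilon=0$, which contains all states with $\xi=0$.

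On this subspace (\ref{virtual}) and (\ref{xu}) hold. Since $D\bar z_a=\alpha_a(z_{a,0}-z_{a,T})$, we obtain the damped equation
\begin{equation}\label{damped}
\dot z_{a,0}=-\alpha_az_{a,0}+A[a,\cdot](z_0+\bar z).
\end{equation}
Write (\ref{filter}) and (\ref{damped}) in the variables $(1+1/T)^{-k}z_{a,k}$. In each row, add the diagonal entry and the absolute values of the other entries. For $k\ge1$ the result is $-T\alpha_a/(T+1)\le-\gamma$. For $k=0$ it is at most $-\alpha_a+4\|A[a,\cdot]\|_1=-2\gamma$, because $(1+1/T)^T<3$. Hence $V(t)\le e^{-\gamma t}V(0)$. Finally, $V(0)=\|x(0)\|_\infty$ when $\xi(0)=0$.
\end{proof}

\subsection{Learning in $\sigma$ Rounds}

For $\sigma<\infty$, the appendix constructs from $\mathcal G$ and $\mathcal P$ a program that computes a right inverse of $M$ for a.e. plant. The coefficients used by agent $i$ are rational functions of $H_j$, $j\in\mathcal B_\sigma(i)$. This gives Algorithm \ref{alg:one}.

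\begin{algorithm}[htbp]
\small
\caption{Distributed Learning for Problem \ref{pr:rounds} (Agent $i$)}\label{alg:one}
\textbf{Input}: $\mathcal D_i$, $\gamma>0$, the program.\\
\textbf{Output}: $K_{ij}$, $j\in\mathcal B_1(i)$.
\begin{itemize}
\item[1.] Compute $H_i=\Xi_i\Theta_i^\dagger$.
\item[2.] For $\sigma$ rounds, send all known $H_j$ to the neighbors.
\item[3.] Evaluate (\ref{alpha}) and the coefficients of the instructions of agent $i$. If a denominator vanishes, return zero gains.
\item[4.] Return the gains of Lemma \ref{le:damp}.
\end{itemize}
\end{algorithm}

\begin{theorem}\label{th:rounds}
For every connected graph and every pattern, a successful $r$-round scheme exists if and only if $r\ge\sigma$. More precisely:
\begin{itemize}
\item[(a)] If $\sigma<\infty$, then under Assumption \ref{as:rank} and for a.e. plant, Algorithm \ref{alg:one} places all closed-loop eigenvalues in $\operatorname{Re}s\le-\gamma$.
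\item[(b)] If every nonempty $\Omega$ has a simple witness of radius at most $r$, then the same is achieved in $r$ rounds with a controller of order polynomial in $n+m$.
\item[(c)] If $r<\sigma$, no $r$-round scheme is successful, even if the sum in (\ref{ctrl}) runs over all agents and the controller orders depend on the data.
\end{itemize}
\end{theorem}

\begin{remark}
Rounds count the communication needed to choose the gains. The running controller exchanges signals continuously, as any distributed controller does. In (a) we do not bound the controller order or the cost of preparing the program. In (c) the set on which a scheme fails is not null, but it may be small. The next section gives size-independent bounds on the order, and an obstruction that holds on a box of fixed width.
\end{remark}

\section{Learning a Controller That Scales with the Network}\label{sec:scale}

Stability alone allows transients that grow with $N$. For a given closed loop, let the \emph{overshoot} $\Lambda_i$ of agent $i$ be the least constant such that
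\[
\|(x_i(t),u_i(t))\|_\infty\le\Lambda_ie^{-\gamma t}\|x(0)\|_\infty
\]
for all $t\ge0$ and all $x(0)$, when $\xi(0)=0$. In this section we assume the following.

\begin{assumption}\label{as:bounded}
The degrees of $\mathcal G$ are at most $\Delta$, all $n_i,m_i$ are at most $\nu$, and a.e. plant in $\mathcal H$ is controllable.
\end{assumption}

The last condition is structural controllability. By Lemma \ref{le:witness} in the appendix, it is equivalent to $\sigma<\infty$.

\begin{problem}\label{pr:scale}
Determine when the number of rounds, the local controller orders and the overshoots can be bounded independently of $N$.
\end{problem}

For $\sigma$, a set $\Omega$ needs a witness somewhere. We now ask for a similar count near each of its points. Let $\rho$ be the least $r\ge0$ with the following property: for every $\Omega\subseteq[n]$ and every $a\in\Omega$, there is a nonempty set $J$ of active columns within distance $r$ of $a$ such that
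\begin{equation}\label{rho}
|J|\ge|\Omega_J| .
\end{equation}
Since $J=\Omega$ satisfies (\ref{rho}), $\rho$ is finite. The design rests on the next lemma.

\begin{lemma}\label{le:local}
Let Assumption \ref{as:bounded} hold, and let $N_a$ be the number of rows within distance $3\rho+3$ of row $a$. For a.e. plant, the equation
\begin{equation}\label{bezout}
M(s)\psi_a(s)=e_a
\end{equation}
has a polynomial solution of degree at most $4N_a^2$ that is supported within distance $3\rho+2$ of $a$.
\end{lemma}

\begin{proof}
\emph{Step 1: a solution up to a scalar factor.} Let $\mathcal R(J)$ be the set of rows with a free position in some column of $J$. Among sets of columns within distance $\rho$ of $a$, let $J^*$ be an inclusion-maximal maximizer of $|J|-|\mathcal R(J)|$, and put $R^*=\mathcal R(J^*)$. Then $a\in R^*$. Otherwise (\ref{rho}), applied to $\Omega=[n]\setminus R^*$, would give a larger maximizer $J^*\cup J$.

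Any $S\subseteq R^*$ meets at least $|S|$ columns of $J^*$, since otherwise deleting those columns would increase the objective. By Hall's theorem, $R^*$ can be matched into $J^*$ along free positions. Let $d_a(s)$ be the determinant of the matched square submatrix of $M(s)$. For each fixed $\lambda\in\mathbb C$, $d_a(\lambda)$ is a nonzero polynomial in $H$, because the product of the matched entries has coefficient $\pm1$. The columns $J^*$ vanish outside $R^*$. So Cramer's rule gives a polynomial vector $\phi_a$, supported on $J^*$, with $M\phi_a=d_ae_a$.

\emph{Step 2: distant factors are coprime.} If rows $a$ and $b$ are more than $2\rho$ apart, then $d_a$ and $d_b$ depend on disjoint sets of entries. For a.e. value of the first set, $d_a$ has finitely many roots. Each of them is a root of $d_b$ only for a null set of values of the second. By Fubini's theorem, $d_a$ and $d_b$ are coprime for a.e. plant.

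\emph{Step 3: removing the factor.} Let $S$ be the set of rows within distance $2\rho$ of $a$, and let $J$ consist of all columns with a free position in $S$. For a controllable plant, $M(\lambda)[S,J]$ has full row rank for every $\lambda$. By (K), there is a polynomial vector $\varphi$, supported on $J$, with
\[
M\varphi=e_a+\sum_{b\in S'}h_be_b ,
\]
where the $h_b$ are polynomials and $S'$ is the set of rows at distance $2\rho+1$ or $2\rho+2$ from $a$. Let $d=\prod_{b\in S'}d_b$. By Step 2, $fd_a+gd=1$ for some polynomials $f,g$. Then
\[
\psi_a=f\phi_a+g\Big(d\varphi-\sum_{b\in S'}h_b\frac{d}{d_b}\phi_b\Big)
\]
solves (\ref{bezout}) and has the stated support. We may take $d$ and $f$ of degree at most $N_a^2$, and $g,\varphi,h_b,\phi_a,\phi_b$ of degree at most $N_a$. So $\deg\psi_a\le N_a^2+3N_a\le4N_a^2$.
\end{proof}

With this support and degree, (\ref{bezout}) is a finite linear system for the coefficients of $\psi_a$. It involves only rows within distance $3\rho+3$ of $a$, which leads to Algorithm \ref{alg:two}.

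\begin{algorithm}[htbp]
\small
\caption{Distributed Learning for Problem \ref{pr:scale} (Agent $i$)}\label{alg:two}
\textbf{Input}: $\mathcal D_i$, $\gamma>0$, $\rho$.\\
\textbf{Output}: $K_{ij}$, $j\in\mathcal B_1(i)$.
\begin{itemize}
\item[1.] Compute $H_i=\Xi_i\Theta_i^\dagger$.
\item[2.] For $3\rho+3$ rounds, send all known $H_j$ to the neighbors.
\item[3.] For each own row $a$, find the minimum-norm least-squares solution $\psi_a$ of (\ref{bezout}), with support and degree as in Lemma \ref{le:local}.
\item[4.] Return the gains of Lemma \ref{le:damp} for the following program. The owner of $a$ forms $\psi_a(D)y_a$. Each entry in its support is copied along a shortest path to the owner of that column, who adds the contributions.
\end{itemize}
\end{algorithm}

\begin{theorem}\label{th:scale}
Under Assumptions \ref{as:rank} and \ref{as:bounded}, Algorithm \ref{alg:two} is a successful $(3\rho+3)$-round scheme, and each local controller has order bounded in terms of $\Delta,\nu,\rho$.

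Suppose also that the free entries of $H$ are independent random variables in $[-L,L]$ with densities at most $\beta$. Then there is $C=C(\Delta,\nu,\rho,\gamma,L,\beta)$ such that, for every $\delta\in(0,1)$:
\begin{itemize}
\item[(a)] For each $i$, $\Lambda_i\le C\delta^{-C}$ with probability at least $1-\delta$.
\item[(b)] With positive probability, $\max_i\Lambda_i\le C$.
\item[(c)] With probability at least $1-\delta$, the closed loop remains stable if Step 1 returns any $\hat H\in\mathcal H$ with $|\hat H-H|\le C^{-1}(\delta/N)^C$.
\end{itemize}
\end{theorem}

\begin{proof}
The program computes $\Psi=[\psi_1,\dots,\psi_n]$. Its depth and the number of copies sent by an agent are bounded in terms of $\Delta,\nu,\rho$. So the first claim follows from Lemmas \ref{le:damp} and \ref{le:local}. Below, $C_1,C_2,\dots$ depend only on the listed parameters.

Write the linear system of Step 3 as $F_a(H)\psi=b_a$. Its size is bounded, $b_a$ is a unit vector, and each entry of $F_a$ is $0$, $-1$ or a free entry of $H$. Let $p_a$ be a largest minor of $F_a$ that is not identically zero. Up to renaming variables, $p_a$ belongs to a finite list of polynomials determined by $\Delta,\nu,\rho$.

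The system is solvable for a.e. $H$, so all larger minors of $[F_a,b_a]$ vanish identically. Hence it is solvable whenever $p_a(H)\ne0$. By Cramer's rule, the coefficients of $\psi_a$ are then at most $C_1/|p_a(H)|$, provided $|H|\le L+1$. Let $0<\theta\le1$, and suppose that $|p_a|\ge\theta$ for all $a$ within distance $3\rho+2$ of agent $i$. Since $T$ and the $\alpha_a$ are bounded, (\ref{xu}) gives
\begin{equation}\label{localbound}
\|(x_i,u_i)\|_\infty\le C_2V/\theta ,
\end{equation}
and so $\Lambda_i\le C_2/\theta$.

For a fixed nonzero polynomial $p$ of degree at most $k$, where $k\ge1$, the set $\{|p|<\theta\}$ has volume $O(\theta^{1/k})$ in a fixed box \cite{CW}. Therefore
\begin{equation}\label{small}
\Pr(|p_a|<\theta)\le C_3\theta^{1/C_3}.
\end{equation}
A union bound over the rows near agent $i$ proves (a).

Each event in (\ref{small}) is mutually independent of all but at most $C_4$ of the others. The Lov\'asz local lemma \cite{AS} states that with positive probability none occurs, provided each has probability at most $1/(e(C_4+1))$. A small constant $\theta$ satisfies this, which proves (b).

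For (c), take $\theta=C_5^{-1}(\delta/N)^{C_5}$, so that $\min_a|p_a(H)|\ge2\theta$ with probability at least $1-\delta$. If $|\hat H-H|\le\theta/C_6$, then $\min_a|p_a(\hat H)|\ge\theta$, so the controller for $\hat H$ exists. Connect it to the plant $H$. The equation for $\varepsilon$ in Lemma \ref{le:damp} is unchanged, and (\ref{localbound}) holds on $\varepsilon=0$. Equation (\ref{damped}) holds with $\hat A$ in place of $A$ and with the extra term $(H-\hat H)[a,\cdot](x,u)$. For large $C_6$, this term is at most $\gamma V$ in absolute value. The rows with $k=0$ had margin $2\gamma$, so $V$ still decays at rate $\gamma$.
\end{proof}

The converse holds for arbitrary inputs. It therefore covers centralized and nonlinear controllers designed with full knowledge of the model.

\begin{theorem}\label{th:amp}
Let Assumption \ref{as:bounded} hold and put $\eta_0=1/(4(\Delta+2)\nu)$. There are $H^0\in\mathcal H$ with $|H^0|\le2$ and a row $a$ with the following property. For every $H\in\mathcal H$ with $|H-H^0|\le\eta_0$, every trajectory with $x(0)=e_a$ satisfies
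\[
\sup_{t\ge0}\|(x(t),u(t))\|_\infty\ge2^{\rho}.
\]
Moreover, no such trajectory is both bounded and supported at distance less than $\rho$ from $a$.
\end{theorem}

\begin{proof}
The case $\rho=0$ is trivial. Otherwise, choose $\Omega$ and $a\in\Omega$ for which (\ref{rho}) cannot be met within distance $\rho-1$. Let $\mathcal C$ be the set of active columns within that distance of $a$. Every nonempty $J\subseteq\mathcal C$ has $|\Omega_J|\ge|J|+1$. By Hall's theorem there is an injection $\pi:\mathcal C\to\Omega\setminus\{a\}$ along free positions. Put $\Pi=\sum_{c\in\mathcal C}e_{\pi(c)}e_c^\top$ and $H^0=E+\Pi$.

Let $\tilde H=H-H^0$, so that $M(1)=\Pi+\tilde H$. A row has at most $(\Delta+2)\nu$ free positions, so every row of $\tilde H$ has $1$-norm at most $1/4$. Define
\[
w^\top=\sum_{k\ge0}e_a^\top(-\tilde H\Pi^\top)^k,\qquad g^\top=w^\top M(1).
\]
The $k$th term has $1$-norm at most $4^{-k}$ and is supported within distance $2k$ of $a$. For $k\ge1$ it is supported on $\pi(\mathcal C)$. Thus $w[a]=1$, and $w$ is supported in $\Omega$.

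It follows that $g$ vanishes on inactive columns. It also vanishes on $\mathcal C$, because $w[\pi(c)]=-w^\top\tilde H[\cdot,c]$. The remaining columns are at distance at least $\rho$ from $a$. On them $g[c]=w^\top\tilde H[\cdot,c]$, and only terms with $2k+1\ge\rho$ contribute. Hence
\[
\|g\|_1\le\sum_{2k+1\ge\rho}4^{-k-1}\le\tfrac23\,2^{-\rho}.
\]
Along any trajectory, $D(w^\top x)=w^\top x+g^\top(x,u)$, and $w^\top x(0)=1$. If either claim failed, the trajectory would be bounded and would satisfy $|g^\top(x,u)|\le2/3$. This forces $w^\top x\to\infty$, a contradiction.
\end{proof}

Call a plant \emph{$r_0$-localizable} if, for each $a$, some exponentially decaying trajectory $(x,u)$ with $x(0)=e_a$ is supported within distance $r_0$ of $a$.

\begin{corollary}\label{co:equiv}
Fix $\gamma>0$. For a family of graphs and patterns satisfying Assumption \ref{as:bounded} with common $\Delta,\nu$, the following are equivalent.
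\begin{itemize}
\item[(i)] $\rho$ is bounded on the family.
\item[(ii)] For all $L,\eta>0$ there is $C$ such that, throughout the family, every plant with $|H|\le L$ is within $\eta$ (entrywise) of a plant in $\mathcal H$ that admits a controller with $\max_i\Lambda_i\le C$.
\item[(iii)] There is $r_0$ such that, throughout the family, a.e. plant is $r_0$-localizable.
\end{itemize}
\end{corollary}

\begin{proof}
By Theorem \ref{th:amp}, each of (ii) and (iii) implies (i). Assume (i). Theorem \ref{th:scale}(b), applied to the uniform distribution on a box, gives (ii). For (iii), take $\Psi$ from Lemma \ref{le:local}, let $l=\deg\Psi+1$, and put
\[
\Phi(s)=E^\top\sum_{k=0}^{l-1}\frac{(A+I)^k}{(s+1)^{k+1}}-\Psi(s)\frac{(A+I)^l}{(s+1)^l}.
\]
This matrix is stable and strictly proper, and $M\Phi=-I$. So its column $a$ is the Laplace transform of a decaying trajectory with $x(0)=e_a$. That column is supported within distance $3\rho+2+l$ of $a$.
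\end{proof}

\begin{remark}
The agents are heterogeneous in an essential way, since Step 2 of Lemma \ref{le:local} uses the independence of distant parameters. Networks of exactly identical agents form a null set, about which the a.e. statements say nothing. Theorem \ref{th:scale} does apply to them after an arbitrarily small independent uniform perturbation of the free entries, with constants depending on its size.
\end{remark}

\section{Examples}\label{sec:ex}

We now evaluate the two parameters. For a set $X$ of agents, write $n(X)=\sum_{i\in X}n_i$.

\begin{corollary}\label{co:graphs}
Suppose that all entries of every $B_i$ are free and $m_i\ge\mu n_i$, where $0<\mu<1$.
\begin{itemize}
\item[(a)] If $n(\mathcal B_r(i))<n_i(1-\mu)^{-r}$ for all $i$, then $\sigma,\rho\le r$. In particular, $\sigma,\rho\le1+\mu^{-1}\ln n$ on every graph.
\item[(b)] On planar graphs with degrees at most $\Delta$ and $n_i\le\nu$, $\sigma$ is bounded in terms of $\Delta,\nu,\mu$.
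\end{itemize}
Both bounds on $\sigma$ use simple witnesses, so Theorem \ref{th:rounds}(b) applies.
\end{corollary}

\begin{proof}
Given $\Omega$, let $W$ be the set of its owners. For a nonempty $X\subseteq W$, let $Y$ consist of $X$ and its neighbors in $W$. Let $J$ contain the state columns in $\Omega$ owned by $X$ and all input columns of $Y$. Then $|J|-|\Omega_J|\ge\mu n(Y)-n(Y\setminus X)$. So $J$ is a simple witness if
\begin{equation}\label{iso}
n(X)>(1-\mu)\,n(Y).
\end{equation}

For (a), take any $i\in W$ and $X=W\cap\mathcal B_{k-1}(i)$. If (\ref{iso}) failed for all $k=1,\dots,r$, we would have $n(W\cap\mathcal B_r(i))\ge n_i(1-\mu)^{-r}$. Thus there is a simple witness whose rows and columns lie within distance $r$ of $i$.

For (b), we use the following form of the planar separator theorem \cite{LT}. For each $\eta\in(0,1)$ there is $k$ such that deleting at most a fraction $\eta$ of the vertices of any planar graph leaves components of size at most $k$. Apply it to the subgraph induced by $W$. By averaging, some component $X$ has $|Y\setminus X|\le\Delta\eta|X|/(1-\eta)$. If $\nu\Delta\eta/(1-\eta)<\mu$, then (\ref{iso}) holds, and the witness has radius at most $k$.
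\end{proof}

By (a), on a lattice of any fixed dimension, one input per agent of bounded order is enough for Theorem \ref{th:scale} to hold with constants independent of $N$. On general graphs of bounded degree there is a sharp threshold.

\begin{corollary}\label{co:threshold}
Let the pattern be full, with $n_i=\bar n$, $m_i=\bar m$ and $1\le\bar m<\bar n$. Let $\Delta\ge3$. If
\begin{equation}\label{threshold}
\frac{\bar m}{\bar n}>\frac{\Delta-2}{\Delta-1},
\end{equation}
then $\sigma$ and $\rho$ are bounded over all graphs with degrees at most $\Delta$. Otherwise, every $\Delta$-regular graph of girth $g$ has $\sigma\ge(g-1)/2$ and $\rho\ge(g-3)/2$.
\end{corollary}

\begin{proof}
The first claim follows from Corollary \ref{co:graphs}(a) and $|\mathcal B_r(i)|\le3(\Delta-1)^r$.

For the second, take $\Omega=[n]$ and a nonempty $J$ with $|J|\ge|\Omega_J|$. Let $X$ be the set of owners of its state columns, and $Y$ the set of owners of $\Omega_J$. Then
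\begin{equation}\label{count}
\bar n|X|+\bar m|Y|\ge|J|\ge\bar n|Y| .
\end{equation}
If (\ref{threshold}) fails, this gives $X\neq\emptyset$ and $|Y|\le(\Delta-1)|X|$. Suppose that $Y$ induced a forest. That forest would contain all edges at $X$, of which there are at least $\Delta|X|-(|X|-1)$. Then $|Y|\ge(\Delta-1)|X|+2$, a contradiction. So $Y$ contains a cycle.

A ball of radius $r$ contains no cycle if $g>2r+1$. Every witness has a component with $|J|\ge|\Omega_J|$, so $2\sigma+1\ge g$. Columns within distance $\rho$ of a row meet only rows within distance $\rho+1$, so $2\rho+3\ge g$.
\end{proof}

For every $g$ there are $\Delta$-regular graphs of girth at least $g$ with $O((\Delta-1)^g)$ vertices \cite{ES}. Hence, when (\ref{threshold}) fails, the worst case over graphs with at most $N$ agents is $\Theta(\log N)$ rounds. On those graphs the overshoot in Theorem \ref{th:amp} grows as a power of $N$.

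\emph{Trees.} The two parameters can be far apart. Take a complete tree of depth $h$ with interior degree $\Delta$, with agents as in Corollary \ref{co:threshold} and (\ref{threshold}) violated. Corollary \ref{co:graphs}(b) bounds $\sigma$ independently of $h$. The forest count above, applied near the root, gives $\rho\ge h$. Thus stabilization takes a constant number of rounds, while on some box of plants the overshoot is at least $2^h$.

\emph{Rings.} Take a full pattern on a ring of $N\ge2\bar n+1$ single-input agents of order $\bar n\ge2$. If $W$ contains an arc $Y$ of $2\bar n+1$ agents, its interior $X$ satisfies (\ref{iso}). Otherwise a component $X=Y$ of $W$ does. Hence $\sigma\le\bar n$. Conversely, if $Y$ lies in a proper arc, then (\ref{count}) forces $X\ne\emptyset$, so $|Y|\ge|X|+2$, and (\ref{count}) gives $|Y|\ge2\bar n$. Exactly $\bar n$ rounds are therefore needed.

\section{Conclusions}\label{sec:con}

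For generic plants with a known pattern and exact local data, we have found the minimum number of rounds needed to learn a dynamic nearest-neighbor stabilizing controller. No initial gain, parameter bound or structured Lyapunov function is required. For bounded degree and dimension, we have also characterized when the learned controller can have size-independent local order and overshoot. Two questions remain open. One is the minimum number of rounds for static gains, for which $\sigma$ is a lower bound. The other is whether a controller of polynomial order can always be learned in exactly $\sigma$ rounds.

\section{Appendix: Proof of Theorem \ref{th:rounds}}

We begin with a lemma showing that (\ref{witness}) describes exactly which losses of controllability can be seen from a given set of rows.

\begin{lemma}\label{le:witness}
Let $\Omega\subseteq[n]$ be nonempty.
\begin{itemize}
\item[(a)] If $J$ is a witness for $\Omega$, there is a nonzero real polynomial in the free entries of $H[\Omega_J,J]$ with the following property. It vanishes at every complex $H$ with pattern $\mathcal P$ for which $w^\top M(\lambda)[\cdot,J]=0$ for some $\lambda\in\mathbb C$ and some $w$ with support exactly $\Omega$.
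\item[(b)] There is a rational map $\Gamma$ from a nonempty open subset $U$ of a Euclidean space into $\mathcal H$ such that every plant in $\Gamma(U)$ has an uncontrollable eigenvalue $\lambda>0$. Moreover, if no witness $J$ for $\Omega$ has $\Omega_J\subseteq R$, then preimages of null sets under $\omega\mapsto\Gamma(\omega)[R,\cdot]$ are null.
\end{itemize}
\end{lemma}

\begin{proof}
Put $w[c]=0$ for $c\notin\Omega$. The equation $w^\top M(\lambda)[\cdot,c]=0$ is trivial if $c$ is inactive. If $c$ is active, it reads
\begin{equation}\label{column}
\sum_{a\in\Omega_c}w[a]H[a,c]=\lambda w[c].
\end{equation}
Choose one pivot row in each nonempty $\Omega_c$. Then (\ref{column}) determines the pivot entry of column $c$ from $w$, $\lambda$ and the other entries, dividing only by an entry of $w$.

(a) If $c\in\Omega$, then $c\in\Omega_c$. So the equations for $c\in J$ are unchanged when $w$ is rescaled on one component, and we may set one entry of $w$ equal to $1$ in each component. Let $f$ be the number of free entries of $H[\Omega_J,J]$. These entries are then real Laurent polynomials in
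\[
f-|J|+|\Omega_J|-\kappa(J)+\chi(J)<f
\]
parameters. Hence they are algebraically dependent over $\mathbb R$.

(b) Let $U$ consist of all $w\in(0,\infty)^\Omega$, $\lambda>0$ and values of the non-pivot free entries. Let $\Gamma$ fill in the pivots by (\ref{column}). This gives the first property.

Let $\mathcal C$ be the set of active columns with $\Omega_c\subseteq R$. Take $\lambda=1$ and $w=1$ on $\Omega$. Then the vectors $g_c=M(1)[\Omega,c]$ can be chosen freely among vectors that are supported on $\Omega_c$ and have zero sum. Write $\chi_c=\chi(\{c\})$. A tangent vector $(w',\lambda',H')$ to the solution set of (\ref{column}) is any solution of
\begin{equation}\label{tangent}
\sum_{a\in\Omega_c}H'[a,c]+w'^\top g_c-\lambda'\chi_c=0,\quad c\text{ active}.
\end{equation}

Let $\mathcal L_c$ be the space of pairs $(g,t\chi_c)$, where $t\in\mathbb R$ and $g$ is supported on $\Omega_c$ with zero sum. Zero-sum vectors on the edges of a hypergraph span the vectors with zero sum on each component. So for nonempty $J\subseteq\mathcal C$,
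\[
\dim\sum_{c\in J}\mathcal L_c=|\Omega_J|-\kappa(J)+\chi(J)\ge|J|,
\]
since $J$ is not a witness. By Rado's theorem \cite{Rado}, these inequalities imply that one can pick linearly independent vectors, one from each $\mathcal L_c$, $c\in\mathcal C$. After a small perturbation and a rescaling, they have the form $(g_c,\chi_c)$. Choose the point of $U$ accordingly.

Now prescribe the free entries of $H'[R,\cdot]$ arbitrarily. By independence, (\ref{tangent}) can be solved for $(w',\lambda')$ for all $c\in\mathcal C$. Every other active column has a free entry in $\Omega_c\setminus R$, which can be used to satisfy its equation. So $\omega\mapsto\Gamma(\omega)[R,\cdot]$ is a submersion at this point. Being rational, it is a submersion almost everywhere. A submersion is locally a coordinate projection, so preimages of null sets are null.
\end{proof}

\emph{Proof of Theorem \ref{th:rounds}.} (a) For each nonempty $\Omega$, choose a witness of radius at most $\sigma$, and let $p_\Omega$ be the polynomial of Lemma \ref{le:witness}(a). After $\sigma$ rounds, the center of the witness knows $p_\Omega(H)$.

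The product $p=\prod_\Omega p_\Omega$ is a nonzero polynomial. It vanishes at every complex pair $(H,s)$ at which all $n\times n$ minors of $M(s)$ vanish. We now use an argument that is standard for parametrized families of systems \cite{Sontag}. By Hilbert's Nullstellensatz, some power $p^k$ is a polynomial combination of these minors, and we may take real parts of the coefficients. Combining the corresponding adjugates gives a real polynomial matrix $Q(H,s)$ with
\[
M(s)Q(H,s)=p(H)^kI_n .
\]
For $p(H)\ne0$, put $\Psi=p(H)^{-k}Q$.

Each entry $\Psi[c,a]$ is a finite sum of terms. Each term is a product of a constant, a power of $s$, entries of $H$ and the numbers $p_\Omega(H)^{-k}$, and each of these factors is known to some agent. For each term, the owner of $a$ applies the constant and the power of $D$ to $y_a$. The signal is then copied along a walk that visits all agents and ends at the owner of $c$, and each remaining factor is applied once on the way. The owner of $c$ adds the results. This program computes $\Psi$, and Lemma \ref{le:damp} proves (a).

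(b) Start with $\Omega^1=[n]$. While $\Omega^l\neq\emptyset$, choose an inclusion-minimal simple witness $J_l$ for $\Omega^l$ of radius at most $r$. Put $R_l=\Omega^l_{J_l}$ and $\Omega^{l+1}=\Omega^l\setminus R_l$. There are at most $n$ stages.

Let $\emptyset\ne S\subseteq R_l$, and let $J'$ be the set of columns of $J_l$ that meet $S$. Minimality gives $|J_l\setminus J'|\le|R_l\setminus S|$, so $|J'|>|S|$. Thus $J'$ is a witness for $S$. By Lemma \ref{le:witness}(a), for a.e. plant $M(\lambda)[R_l,J_l]$ has full row rank for every $\lambda$. By (K), it has a right inverse $\Psi_l$ of degree less than $n$. The center of $J_l$ can compute the one of minimum norm after $r$ rounds.

Set $v=y$ and process the stages in reverse order. At stage $l$, the center collects $v[R_l]$ and forms $g_l=\Psi_l(D)v[R_l]$. This is added to the output in the columns $J_l$, and the owners of the rows subtract $M(D)[\cdot,J_l]g_l$ from $v$. The subtraction clears the rows $R_l$. It does not affect the rows $\Omega^{l+1}$ cleared before, because the columns $J_l$ vanish there. At the end $v=0$, so the program computes a right inverse of $M$. Its length and depth are polynomial in $n+m$, and Lemma \ref{le:damp} proves (b).

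(c) Suppose that $r<\sigma$ and that an $r$-round scheme is successful. Then a.e. plant is stabilizable. The shifts $A\mapsto A+kI$, $k\in\mathbb N$, preserve $\mathcal H$ and its measure, so a.e. plant is controllable.

We first choose data that carry only local information. Fix values for the integrals of $x$ and $u$ over the $Z$ intervals such that Assumption \ref{as:rank} holds. Generic values will do. If $(A,B)$ is controllable, then by the Hautus test so is
\[
D\bar x=A\bar x+B\bar u,\qquad D\bar u=u .
\]
We can therefore steer $(\bar x,\bar u)$ so that its increments are the fixed values. Then $x=D\bar x$ and $u$ form a trajectory of the plant with the prescribed integrals. On these trajectories $\mathcal D_j=(H_j\Theta_j,\Theta_j)$, with $\Theta_j$ independent of $H$. So the gains of agent $i$ are a Borel function $\mathcal K_i$ of $H[R_i,\cdot]$, where $R_i$ is the set of rows owned by $\mathcal B_r(i)$.

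A Borel map from a Euclidean space to a separable metric space is approximately continuous outside a null set \cite[2.9.13]{Federer}. This also covers data-dependent orders, for which the target is a countable disjoint union of Euclidean spaces. Since $r<\sigma$, some $\Omega$ has no witness with $\Omega_J\subseteq R_i$ for any $i$. By Lemma \ref{le:witness}(b), we can choose $H^0\in\Gamma(U)$ such that every $\mathcal K_i$ is approximately continuous at $H^0[R_i,\cdot]$.

Draw $H$ uniformly from the box $|H-H^0|\le\eta$ in $\mathcal H$. Each $H[R_i,\cdot]$ is uniform on a box around $H^0[R_i,\cdot]$. As $\eta\to0$, the gains of all agents therefore converge in probability to their values at $H^0$, and so does the closed-loop matrix. The limit has an eigenvalue $\lambda>0$, since no feedback moves an uncontrollable eigenvalue of $H^0$. By continuity of eigenvalues, the closed loop is unstable with probability tending to one. This contradicts success for a.e. plant. \hfill$\square$

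\end{document}
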